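\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}[2]{\langle #1\rangle_{#2}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=(\roman*)}

\begin{document}
\title{Deterministic Impartial Selection with a Polylogarithmic\\ Additive Guarantee for Single Nominations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mechanism that picks one member of a group from nominations within the group is impartial if nobody can affect whether they themselves are picked. For $n$ individuals who cast at most $k$ nominations each, Cembrano, Fischer, Hannon, and Klimm gave a deterministic impartial mechanism with an additive guarantee of $O(\sqrt{kn})$. For $k=1$ we improve this guarantee to $O(\log^5 n)$. For $k\geq2$ we obtain a guarantee of $2^{O(\sqrt{\log n\log k})}$, and we lower the exponent of $n$ whenever $k=O(n^\kappa)$ with $\kappa<1/3$. Our mechanisms are deterministic and always select someone. We also show that for $2\leq k<n$, with abstentions allowed, the guarantee of every deterministic impartial mechanism is $\Omega(k\log(n/k))$. Two nominations per individual thus already rule out a constant guarantee.
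\end{abstract}

\section{Introduction}

When a committee chooses its chair, or a community awards a prize to one of its members, the voters are also the candidates. A voter who hopes to win may then prefer to withhold support from a strong rival. Holzman and Moulin~\cite{HM} and Alon et al.~\cite{AFPT} modeled this situation by a directed graph whose edges are nominations. They called for mechanisms that are \emph{impartial}, meaning that the outgoing edges of a vertex never determine whether that vertex is selected.

Impartial mechanisms cannot always select a vertex of maximum indegree. Caragiannis et al.~\cite{CCP} proposed to judge them by their \emph{additive guarantee}, the largest amount by which the selected indegree falls short of the maximum. For plurality, where each of the $n$ vertices has one nomination, they gave a randomized mechanism with an expected guarantee of $O(\sqrt n)$. Cembrano, Fischer, Hannon, and Klimm~\cite{CFHK} matched this deterministically with their twin threshold mechanism. More generally, they obtained a guarantee of $O(n^{(1+\kappa)/2})$ for outdegrees at most $k=O(n^\kappa)$. They proved a lower bound of $k$, and of $3$ for plurality with $n\geq10$, and named the gap between $3$ and $O(\sqrt n)$ as their main open question. To our knowledge these are still the best published bounds.

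\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:one}, is a deterministic impartial mechanism with a guarantee of $O(\log^5n)$ for outdegrees at most one. The mechanism estimates indegrees after deleting the outgoing edges of the vertices with the largest estimates. Estimates and deletions depend on each other, and we arrange for this dependence to have exactly one fixed point. The edge of the selected vertex plays no role at that point. The point therefore remains fixed when the edge is changed, and impartiality follows from uniqueness.

For outdegrees at most $k\geq2$ and each $r\in\NN$, Theorem~\ref{thm:k} gives a guarantee of
\[
 O\bigl(rk(n/k)^{1/(r+1)}+(2k+2)^r\bigr).
\]
With $r=1$ this is the bound of~\cite{CFHK}. With $r=2$ it is $O(k^{2/3}n^{1/3}+k^2)$, which has a smaller exponent for every $\kappa<1/3$. A suitable $r$ gives $2^{O(\sqrt{\log n\log k})}$, which is $n^{o(1)}$ whenever $k=n^{o(1)}$.

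Theorem~\ref{thm:lb} raises the lower bound for deterministic mechanisms from $k$ to $\Omega(k+k\log(n/k))$, for all $2\leq k<n$ and with abstentions allowed.

The constant in Theorem~\ref{thm:one} is large, so the improvement is asymptotic, and we make no claims about running time. We do not improve the upper bound for $\kappa\geq1/3$ or the lower bound for $k=1$.

\subsection{Related Work}

Multiplicative guarantees of randomized mechanisms were studied by Alon et al.~\cite{AFPT}, Fischer and Klimm~\cite{FK}, and Bousquet et al.~\cite{BNV}, and for plurality by Cembrano et al.~\cite{CFKsingle}. Other work assumes prior information~\cite{CCPprior} or predictions~\cite{CFKpred}, or allows a variable number of winners~\cite{CFKcorr}.

The closest work is~\cite{CFHK}. We take from it the idea of deleting the outgoing edges of strong vertices, with a margin between deletion and selection. We also take from it the graphs defined by ordered partitions, whose odd number is the starting point of our lower bound. Ordered partitions are known in distributed computing as immediate snapshots~\cite{BG}, and our way of pairing sequences of them is standard there~\cite{AR}. The fact that a nonexpansive network has the same outputs in all of its stable or periodic states comes from work of Mayr and Subramanian~\cite{MS} and Feder~\cite{Feder} on network stability. We further use McShane's extension formula~\cite{McShane}, the intervals of a Fenwick tree~\cite{Fenwick}, and the doubling argument familiar from Strahler numbers. Apart from Brouwer's fixed point theorem, everything we need is proved below.

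\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$ and $[n]_0=[n]\cup\{0\}$. Logarithms are binary, $\chi$ is the indicator of a proposition, and $\cl{x}{c}=\min\{\max\{x,0\},c\}$. For a vector $x$ we write $x^+$ for its positive part and $\|x\|$ for its maximum norm. Minima of vectors are taken coordinatewise.

Let $\calG_n(k)$ be the set of loopless directed graphs $G=(N,E)$ with $N=[n]$ and all outdegrees at most $k$. We write $\delta^-(v)$ for the indegree of $v$, $\delta^-_S(v)$ for its number of in-neighbors in $S$, and $\Delta$ for the maximum indegree. A \emph{$v$-variant} of $G$ is a graph in $\calG_n(k)$ that agrees with $G$ except possibly in the outgoing edges of $v$.

A deterministic \emph{mechanism} selects at most one vertex of each graph. It is \emph{impartial} if a vertex $v$ selected in $G$ is also selected in every $v$-variant of $G$. It is \emph{$\alpha$-additive} if the selected indegree is always at least $\Delta-\alpha$, where an empty selection has indegree zero. All further notation is local to its section and the corresponding appendix.

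\section{Deletion of Nominations at a Fixed Point}

\begin{theorem}\label{thm:one}
For every $n\in\NN$ there is a deterministic impartial mechanism on $\calG_n(1)$ that always selects a vertex and is $18000\lceil\log(n+1)\rceil^5$-additive.
\end{theorem}

Suppose we label each vertex with an estimate of its indegree, sort the vertices by label, and delete the edges of those ahead of some cut. Two difficulties arise. First, a deletion can change a label and thereby another deletion, and this can continue along a path of any length. We will use approximate counters under which such a change affects only $O(\log n)$ labels. Second, the cut must be near the front, but moving it changes the labels that determine where it should be. We will use cuts at $O(\log n)$ scales and introduce each cut to the vertices gradually. A cut matters only to the few vertices with many in-neighbors ahead of a cut at the previous scale, which makes the feedback weak.

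Throughout the section let
\[
 L=\lceil\log(n+1)\rceil,\qquad W=4L,\qquad K=1200L^4 .
\]
If $n<10LK$ it suffices to select a fixed vertex, so we assume $n\geq10LK$.

We begin with the counters. For a dimension $M$, a \emph{signal} is an element of $Q=[L]_0^M\cup\{-\one\}$. The signal $\bot=-\one$ stands for a deleted or absent nomination, and $\top=L\one$ for one at full strength. For $x\in Q^N$ let $\#x=|\{u:x_u^+\neq0\}|$. The zero signal is undesirable, because it is neither deleted nor counted. The last part of the following lemma, proved in Appendix~\ref{app:counter}, lets us avoid it.

\begin{lemma}\label{lem:counter}
There are a dimension $M$ and sets $\{\bot\}=Y_{-1}\subseteq Y_0\subseteq\dots\subseteq Y_{L-1}\subseteq Q\setminus\{0\}$, closed under minima and with $\top\in Y_0$, such that for every integer $T$ there is a map $\Gamma_T\colon Q^N\to Q$ with the following properties.
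\begin{enumerate}
\item $\|\Gamma_T(x)-\Gamma_T(x')\|\leq\sum_{u\in N}\|x_u^+-(x'_u)^+\|$ for all $x,x'$.
\item $\Gamma_T(x)=\top$ if $\#x\leq T-L$, $\Gamma_T(x)\neq\bot$ if $\#x\leq T$, and $\Gamma_T(x)=\bot$ if $\#x>T+2L$.
\item If $j\in[L-1]_0$, $x\in Y_j^N$, and $x_u\notin Y_{j-1}$ for at most one $u$, then $\Gamma_T(x)\in Y_j$.
\end{enumerate}
\end{lemma}

A \emph{position} is a pair $(t,v)\in[n]_0\times N$. We list the positions in decreasing lexicographic order and identify them with $1,\dots,n(n+1)$, so that large labels come first. Under a \emph{labeling} $g\in[n]_0^N$, vertex $v$ occupies position $(g_v,v)$. A position $p$, viewed as a cut, \emph{covers} the vertices that occupy positions in $[p]$. Thus $p$ covers $u$ exactly if $g_u\geq t_p(u)$, for a number $t_p(u)\in[n+1]_0$ that depends only on $p$ and $u$.

A \emph{test} is a pair $(i,p)$ of a \emph{tier} $i\in\NN$ and a position $p$. Informally, it counts the in-neighbors not covered by $p$ and subtracts $4Ki$. A \emph{menu} $e$ assigns a finite set $e_z$ of tests to each vertex $z$.

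A \emph{state} $y$ consists of a signal $y_v^t$ for all $v\in N$ and $t\in[n]$. We add the constants $y_v^0=\bot$ and $y_v^{n+1}=\top$. The label of $v$ in $y$ is the number of $t\in[n]$ with $y^t_v=\bot$. A graph $G\in\calG_n(1)$ and a menu $e$ define a map $\Phi$ on states by
\begin{equation}\label{eq:Phi}
 \Phi(y)_z^t=\min_{(i,p)\in e_z}\Gamma_{Wt+4Ki}(x^{z,p}),
 \qquad
 x^{z,p}_u=\begin{cases}y_u^{t_p(u)}&\text{if }(u,z)\in E,\\ \bot&\text{otherwise,}\end{cases}
\end{equation}
where the empty minimum is $\top$. As there are finitely many states, $\Phi$ has a periodic orbit.

\begin{lemma}\label{lem:labels}
All periodic states of $\Phi$ have the same labeling $g=g(G,e)$. With covering understood under $g$, the following hold.
\begin{enumerate}
\item $Wg_z\leq\delta^-(z)$ for all $z$. If $(i,p)\in e_z$ and $p$ covers $c$ in-neighbors of $z$, then $Wg_z\geq\delta^-(z)-c-4Ki-2W$.
\item If $w$ is covered by the cut of every test in $e$, then $g(G',e)=g$ for every $w$-variant $G'$.
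\item Let $e'$ be another menu. Call a test of tier $i$ \emph{redundant at $z$} if $i=1$ and $\delta^-(z)\leq3K$, or if $e_z\cap e'_z$ contains a test of tier $i-1$ whose cut covers at most $3K$ in-neighbors of $z$. Suppose that for all but $r$ vertices $z$, every test in $e_z\triangle e'_z$ is redundant at $z$. Then $g(G,e')$ differs from $g$ in at most $2Lr$ vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_z(y)=\max_{(i,p)\in e_z}(\#x^{z,p}-4Ki)$, or $-\infty$ if $e_z$ is empty. By Lemma~\ref{lem:counter}(ii),
\begin{equation}\label{eq:H}
 \Phi(y)_z^t\ \begin{cases}=\top&\text{if }H_z(y)\leq Wt-L,\\ \neq\bot&\text{if }H_z(y)\leq Wt,\\ =\bot&\text{if }H_z(y)>Wt+2L.\end{cases}
\end{equation}
The values of $t$ with $\Phi(y)_z^t=\bot$ therefore form an initial segment. In a periodic state, an in-neighbor $u$ of $z$ thus has $x_u^{z,p}=\bot$ exactly if $p$ covers $u$.

\emph{Comparing orbits.} For states $y$ and $\tilde y$ let $d_v(y,\tilde y)=\max_t\|(y_v^t)^+-(\tilde y_v^t)^+\|\leq L$. Let $\bar d_v$ equal $d_v+1$ if the labels of $v$ in the two states differ, and $d_v$ otherwise. We claim that
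\begin{equation}\label{eq:loss}
 \bar d_z(\Phi(y),\Phi(\tilde y))\leq\sum_{u:(u,z)\in E}d_u(y,\tilde y).
\end{equation}
This is clear if $e_z$ is empty. Otherwise, by the triangle inequality, we may assume that $y$ and $\tilde y$ differ only at one in-neighbor $u$ of $z$. Then $H_z(y)$ and $H_z(\tilde y)$ differ by at most one. By~\eqref{eq:H}, signal $t$ of $z$ can change only if the smaller of these numbers lies in $[Wt-L,Wt+2L]$. These intervals are disjoint, so at most one signal changes. By Lemma~\ref{lem:counter}(i) it moves by at most $d_u(y,\tilde y)$. If the label changes, exactly one of the two values of this signal is $\bot$, and taking positive parts reduces their distance by one. This proves~\eqref{eq:loss}.

Now let $\Phi'$ be the map of a menu $e'$, and let $y(\tau)$ and $y'(\tau)$ be periodic orbits of $\Phi$ and $\Phi'$. Suppose that $\Phi(y(\tau))$ and $\Phi'(y(\tau))$ agree outside a fixed set of $r$ vertices for all $\tau$. Apply~\eqref{eq:loss} to $\Phi'$ outside this set. Since outdegrees are at most one,
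\[
 \sum_z\bar d_z\bigl(y(\tau+1),y'(\tau+1)\bigr)\leq\sum_ud_u\bigl(y(\tau),y'(\tau)\bigr)+(L+1)r .
\]
When we sum over a common period, the terms $d_u$ cancel. Hence
\begin{equation}\label{eq:average}
 \text{the labelings of $y(\tau)$ and $y'(\tau)$ differ on average in at most $2Lr$ vertices.}
\end{equation}
With $e'=e$ and $r=0$, this shows that $g(G,e)$ is well defined.

\emph{Avoiding the zero signal.} If $v$ is on no cycle, the vertices with a path to $v$, including $v$, form a tree. We claim that if this tree has fewer than $2^{j+1}$ vertices, where $j\in[L-1]_0$, then all signals of $v$ lie in $Y_j$ in every periodic state. This follows by induction on the size of the tree from Lemma~\ref{lem:counter}(iii) and closure under minima. Indeed, a leaf has only the inputs $\bot$, and in general at most one in-neighbor of $v$ has a tree with $2^j$ or more vertices.

As $n<2^L$, only vertices on cycles can carry the zero signal, and each vertex has at most one in-neighbor on a cycle. So if $p$ covers $c$ in-neighbors of $z$, every periodic state satisfies
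\begin{equation}\label{eq:count}
 \delta^-(z)-c-1\leq\#x^{z,p}\leq\delta^-(z)-c .
\end{equation}

\emph{The three properties.} If $g_z\geq1$, then $Wg_z<H_z\leq\delta^-(z)$ by~\eqref{eq:H}. In particular $g_z<n$. Signal $g_z+1$ of $z$ is not $\bot$, so $H_z\leq W(g_z+1)+2L$. Together with~\eqref{eq:count} this gives~(i).

In~(ii), every entry $x_w^{z,p}$ used in~\eqref{eq:Phi} equals $\bot$ along a periodic orbit, whether or not $(w,z)$ is an edge. The orbit is therefore also periodic for $G'$.

For~(iii), let $(i,p)$ be redundant at $z$, and fix $t\in[n]$ and a periodic state of $\Phi$. If $i=1$, then $\#x^{z,p}\leq3K$ and the test contributes $\top$ to~\eqref{eq:Phi}. Otherwise let $(i-1,p')$ be the test from the definition of redundancy. If $(i,p)$ does not contribute $\top$, then $\#x^{z,p}>Wt+4Ki-L$, and by~\eqref{eq:count}
\[
 \#x^{z,p'}\geq\#x^{z,p}-3K-1>Wt+4K(i-1)+2L .
\]
In this case $(i-1,p')$, which belongs to both menus, contributes $\bot$. Redundant tests thus never affect the minimum, and~(iii) follows from~\eqref{eq:average}.
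\end{proof}

We next let the labels choose the menu. A \emph{fractional labeling} is a nonnegative vector $\nu$ on the positions with $\sum_t\nu(t,v)=1$ for every $v$. We write $\nu(I)$ for the mass of a set $I$ of positions, $\nu[p]$ for the mass of $[p]$, and $\one_g$ for the fractional labeling that corresponds to a labeling $g$. Let
\[
 B_i=n/2^i,\qquad b_i=B_i/(5L),
\]
and let $\ell$ be the largest integer with $b_\ell\geq K$. Then $1\leq\ell\leq L$ and $B_\ell<10LK$. We use the tiers in $[\ell]$.

For a position $p$, let $I_p=\{p-2^j+1,\dots,p\}$, where $2^j$ is the largest power of two dividing $p$. Since $n(n+1)<2^{2L}$, these intervals have at most $2L$ different lengths. Intervals of equal length are disjoint, and each set $[p]$ is a disjoint union of at most $2L$ of the intervals. The \emph{activation} of test $(i,p)$ is
\[
 a_{i,p}=\Bigl\langle\min\Bigl\{\frac{\nu(I_p)}{b_i}-1,\ 2-\frac{\nu[p]}{B_i}\Bigr\}\Bigr\rangle_1 ,
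\]
and the test is \emph{active} if $a_{i,p}>0$. An active test has $\nu(I_p)>b_i$ and $\nu[p]<2B_i$, so each tier has at most $10L$ active tests per length. There are thus at most $20L^2$ active tests per tier, and at most $20L^3$ in total.

Every tier $i$ has a position $p_i$ with $a_{i,p_i}=1$, and hence with $\nu[p_i]\leq B_i$. To see this, take the largest $p$ with $\nu[p]\leq B_i$. Then $\nu[p]>B_i-1\geq4Lb_i$, so one of the intervals that make up $[p]$ has mass at least $2b_i$. Its right end can serve as $p_i$. We fix such a position and call it the \emph{anchor} of tier $i$. We also let $p_0$ be the last position, which covers all vertices.

Let $\nu^x$ consist of the first $x$ units of mass of $\nu$, that is, $\nu^x[p]=\min\{\nu[p],x\}$ for all $p$. Raising one entry of $\nu$ by $\varepsilon$ raises the same entry of $\nu^x$ by at most $\varepsilon$, raises no other entry, and does not lower the total. Thus $\nu\mapsto\nu^x$ is $2$-Lipschitz in the $1$-norm. Define the \emph{relevance} of $z$ for tier $i$ as
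\[
 \rho_{i,z}=\min\Bigl\{1,\ \frac1K\sum_{u:(u,z)\in E}\ \sum_{t}\bigl(\nu^{B_{i-1}}-\nu^K\bigr)(t,u)\Bigr\},
\]
and let $J_i=B_{i-1}/K$. As outdegrees are at most one, we have
\begin{equation}\label{eq:rho}
 \sum_z\rho_{i,z}\leq J_i-1
 \qquad\text{and}\qquad
 \sum_z|\rho_{i,z}-\rho'_{i,z}|\leq\frac4K\|\nu-\nu'\|_1 ,
\end{equation}
where $\rho'$ is the relevance under any other fractional labeling $\nu'$.

For $s\in[0,1)$ define the menu $e^s$ by
\[
 (i,p)\in e^s_z\quad\Longleftrightarrow\quad s+R_{i,z}<a_{i,p}J_i,\qquad\text{where }R_{i,z}=\sum_{z'<z}\rho_{i,z'} .
\]
Only active tests occur in $e^s$, and by~\eqref{eq:rho} every $e^s_z$ contains $(i,p_i)$ for all $i\in[\ell]$. As a function of $s$, the menu is constant on each of finitely many intervals of positive length. We will also use that, for fixed $i$,
\begin{equation}\label{eq:disjoint}
 \text{the intervals $[R_{i,z},R_{i,z}+1)$ of the vertices $z$ with $\rho_{i,z}=1$ are disjoint.}
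\end{equation}
Finally, let $g^s=g(G,e^s)$ and
\[
 \Psi_G(\nu)=\int_0^1\one_{g^s}\,ds .
\]
The next lemma shows that a fixed point of $\Psi_G$ is almost integral.

\begin{lemma}\label{lem:integral}
Let $\nu=\Psi_G(\nu)$.
\begin{enumerate}
\item If $\rho_{i,z}<1$, then $p_{i-1}$ covers at most $3K$ in-neighbors of $z$ under every $g^s$.
\item There are at most $40L^4$ vertices $v$ for which $g^s_v$ depends on $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the largest number of vertices in which two of the labelings $g^s$ differ. Since $\nu$ is their average, $\|\one_{g^s}-\nu\|_1\leq2D$ for all $s$.

Fix $s$, and call $(i,z)$ \emph{bad} if it violates~(i) under $g^s$. For a bad pair, consider the positions in $[p_{i-1}]$ that belong to in-neighbors of $z$. Their mass under $\one_{g^s}$ exceeds $3K$. Their mass under $\nu$ is less than $2K$, because $\nu$ agrees with $\nu^{B_{i-1}}$ on $[p_{i-1}]$, $\rho_{i,z}<1$, and $\nu^K$ has total mass $K$. These sets of positions are disjoint for different $z$. Hence there are at most $2D/K$ bad pairs in each tier.

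Call a test $(i,p)$ and a vertex $z$ a \emph{switching pair} if $\rho_{i,z}=1$ and membership of $(i,p)$ in $e^s_z$ depends on $s$. This requires $R_{i,z}<a_{i,p}J_i<R_{i,z}+1$. By~\eqref{eq:disjoint} there is at most one switching pair per active test, and so at most $20L^3$ in total.

Compare $e^s$ with any $e^{s'}$. Both contain the anchors. A test of tier $i$ in $e^s_z\triangle e^{s'}_z$ is therefore redundant at $z$ unless it forms a switching pair with $z$ or $(i,z)$ is bad. Lemma~\ref{lem:labels}(iii) gives
\[
 D\leq2L\bigl(20L^3+2LD/K\bigr),
\]
so $D\leq80L^4$. Then $2D/K<1$ and there are no bad pairs, which proves~(i).

Now let $s$ increase from $0$ to $1$. Each switching pair switches once, and by~(i) all other changes of the menu are redundant. Applying Lemma~\ref{lem:labels}(iii) to consecutive menus bounds the total number of label changes by $2L\cdot20L^3$.
\end{proof}

\begin{lemma}\label{lem:unique}
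For every $G\in\calG_n(1)$, the map $\Psi_G$ has exactly one fixed point.
\end{lemma}

\begin{proof}
Membership of a test in $e_z^s$ is decided by comparing $s$ with a continuous function of $\nu$. Thus $\Psi_G$ is continuous, and it has a fixed point by Brouwer's theorem.

Let $\nu$ and $\tilde\nu$ be fixed points, mark the objects that belong to $\tilde\nu$ with a tilde, and let $\varepsilon=\|\nu-\tilde\nu\|_1$. We compare $e^s$ with the vertexwise union $e^s\cup\tilde e^s$. Let $r(s)$ be the number of pairs of a vertex $z$ and a test $(i,p)\in\tilde e^s_z\setminus e^s_z$ with $\rho_{i,z}=1$. All other added tests are redundant by Lemma~\ref{lem:integral}(i). So $g^s$ and $g(G,e^s\cup\tilde e^s)$ differ in at most $2Lr(s)$ vertices.

If a pair is counted by $r(s)$, then its test is active for $\tilde\nu$, and by~\eqref{eq:rho}
\[
 a_{i,p}J_i\leq s+R_{i,z}<\tilde a_{i,p}J_i+4\varepsilon/K .
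\]
By~\eqref{eq:disjoint}, this test contributes at most $J_i|a_{i,p}-\tilde a_{i,p}|+4\varepsilon/K$ to $\int_0^1r(s)\,ds$. Moreover,
\[
 |a_{i,p}-\tilde a_{i,p}|\leq\frac{|\nu(I_p)-\tilde\nu(I_p)|}{b_i}+\frac{\varepsilon}{B_i}
 \qquad\text{and}\qquad
 \sum_p|\nu(I_p)-\tilde\nu(I_p)|\leq2L\varepsilon .
\]
The at most $20L^2$ tests of tier $i$ that are active for $\tilde\nu$ thus contribute at most
\[
 \frac{2B_i}{K}\Bigl(\frac{10L^2\varepsilon}{B_i}+\frac{20L^2\varepsilon}{B_i}\Bigr)+\frac{80L^2\varepsilon}{K}=\frac{140L^2\varepsilon}{K}.
\]
Summing over tiers, $g^s$ and $g(G,e^s\cup\tilde e^s)$ differ on average in at most $280L^4\varepsilon/K$ vertices. By symmetry the same holds for $\tilde g^s$. Each differing label adds $2$ to the $1$-norm, so
\[
 \varepsilon\leq\int_0^1\|\one_{g^s}-\one_{\tilde g^s}\|_1\,ds\leq\frac{1120L^4}{K}\,\varepsilon .
\]
As $K=1200L^4$, we conclude that $\varepsilon=0$.
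\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Given $G$, let $\nu$ be the fixed point of $\Psi_G$ and let
\[
 m_v=\min\{t:\nu(t,v)>0\}=\min_sg_v^s .
\]
The mechanism selects the vertex $w$ for which $(m_w,w)$ is lexicographically largest. This choice depends only on $\nu$.

To show impartiality, let $q$ be the position $(m_w,w)$. An earlier position $(t,v)$ has $t>m_v$, so it can have positive mass only if $g^s_v$ depends on $s$. By Lemma~\ref{lem:integral}(ii),
\[
 \nu[q]\leq40L^4+1\leq K .
\]
All the mass of $w$ lies in $[q]$. It is thus part of $\nu^K$ and contributes to no relevance, so $\nu$ yields the same menus $e^s$ in every $w$-variant $G'$. Every active test $(i,p)$ has $\nu[p]>b_i\geq K$ and hence $p>q$, so its cut covers $w$ under every $g^s$. By Lemma~\ref{lem:labels}(ii), $g(G',e^s)=g^s$ for all $s$, and therefore $\Psi_{G'}(\nu)=\nu$. By Lemma~\ref{lem:unique}, $w$ is selected in $G'$.

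For the guarantee, let $z$ have indegree $\Delta$. By Lemma~\ref{lem:integral}(ii), the anchor $p_\ell$ covers at most $B_\ell+40L^4$ vertices under each $g^s$. Both bounds of Lemma~\ref{lem:labels}(i) now give
\[
 \delta^-(w)\geq Wm_w\geq Wm_z\geq\Delta-(10LK+40L^4)-4KL-2W\geq\Delta-15LK ,
\]
and $15LK=18000L^5$.
\end{proof}

\section{Larger Outdegrees}

The proof of Lemma~\ref{lem:labels} relies on each vertex passing its signals to a single successor. For larger outdegrees we instead delete the edges of a vertex one after another as its score grows.

\begin{theorem}\label{thm:k}
Let $2\leq k<n$ and $r\in\NN$. There is a deterministic impartial mechanism on $\calG_n(k)$ that always selects a vertex and is $\alpha$-additive for
\[
 \alpha=3(r+1)k\bigl\lceil(n/k)^{1/(r+1)}\bigr\rceil+(2k+2)^r .
\]
For $r=\lfloor\sqrt{\log n/\log k}\rfloor$ this is $2^{O(\sqrt{\log n\log k})}$.
\end{theorem}

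The scores will be outputs of a \emph{network}, which consists of finitely many nodes and wires and may contain cycles. Each wire leaves at most one node and enters at most one node. Wires that leave no node are \emph{inputs}, and wires that enter no node are \emph{outputs}. The value $\xi$ of a node is an integer constant plus a sum, with signs $\pm1$, of the values of the entering wires. Each leaving wire has an interval $[a,a+c]$ with integer endpoints and carries the value $\cl{\xi-a}{c}$. The intervals at a node must have disjoint interiors. A \emph{solution} is an assignment of real values to the wires that satisfies these equations.

\begin{lemma}\label{lem:network}
For given input values a network has a solution, and all solutions have the same output values. The number of non-integer outputs is at most the number of non-integer inputs.
\end{lemma}

\begin{proof}
A solution exists by Brouwer's theorem. Consider the absolute differences between two solutions. By disjointness of the intervals, their sum over the wires leaving a node is at most their sum over the wires entering it. When we add these inequalities over all nodes, the internal wires cancel, so equal inputs give equal outputs. Similarly, in any solution at most one non-integer wire leaves a node, and one can do so only if a non-integer wire enters. Adding over all nodes gives the last claim.
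\end{proof}

Let $b=\lceil(n/k)^{1/(r+1)}\rceil\geq2$, $R=2k+2$, and $n_i=kb^{r+1-i}$. Let $\Lambda_0=A_0=0$ and
\[
 \Lambda_i=k+R\Lambda_{i-1},\qquad A_i=A_{i-1}+3kb+\Lambda_i+1 .
\]
The \emph{leader} of a vector $g\in\mathbb R^N$ is the vertex $v$ with lexicographically largest $(\lfloor g_v\rfloor,v)$. We build networks in stages, each of which reduces the bound on the number of ignored vertices by a factor of $b$. An input $y_v$ says how far the edges of $v$ have been deleted by later stages.

\begin{lemma}\label{lem:stages}
For all $i\in[r]_0$ and $G\in\calG_n(k)$ there is a network with inputs $(y_v)_{v\in N}$ and outputs $(g_v)_{v\in N}$ such that the following hold for all $y\in[0,\Lambda_i]^N$, with $Y=\{v:y_v>0\}$.
\begin{enumerate}
\item $0\leq g_v\leq\delta^-(v)$ for all $v$.
\item There is a set $D$ of at most $3n_i$ vertices with $g_v\geq\delta^-_{N\setminus(Y\cup D)}(v)-A_i$ for all $v$.
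\item Suppose that $y_w=\Lambda_i$, or that $|Y|<n_i$ and $w$ is the leader of $g$. Then the network of every $w$-variant of $G$ also has output $g$ on input $y$.
\end{enumerate}
\end{lemma}

We prove the lemma in Appendix~\ref{app:stages}. Stage $i$ ignores the vertices that stage $i-1$ badly underestimates, of which there are few by~(ii). It also ignores a list of vertices that contains the leader of stage $i-1$. This list can be short because, by Lemma~\ref{lem:network}, few scores are fractional.

\begin{proof}[Proof of Theorem~\ref{thm:k}]
Take stage $r$ with $y=0$ and select the leader $w$ of its output $g$. This is impartial by Lemma~\ref{lem:stages}(iii). By Lemma~\ref{lem:network} the output is integral, so
\[
 \delta^-(w)\geq g_w=\max_vg_v\geq\Delta-3n_r-A_r=\Delta-3(r+1)kb-\sum_{i=1}^r(\Lambda_i+1).
\]
By induction $\Lambda_i+1\leq R^i/2$ for $i\geq1$, so the last sum is at most $R^r$. For the final claim let $\lambda=\sqrt{\log n\log k}$. The stated $r$ is at least one, and $k\leq2^\lambda$, $n^{1/(r+1)}\leq2^\lambda$, and $R^r\leq k^{3r}\leq2^{3\lambda}$.
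\end{proof}

\section{An Impossibility Result for Two or More Nominations}

We finally show that for $k\geq2$ the guarantee has to grow with $n$.

\begin{theorem}\label{thm:lb}
Let $2\leq k<n$. If a deterministic impartial mechanism is $\alpha$-additive on $\calG_n(k)$, then
\[
 \alpha\geq k+\Bigl\lfloor\frac{k+2}{4}\Bigr\rfloor\Bigl\lfloor\log\frac{n}{k+1}\Bigr\rfloor .
\]
\end{theorem}

An \emph{odd family of height $h$} on a vertex set $V$ consists of a set $\Omega$ of odd size, a loopless graph $G_\omega$ on $V$ for each $\omega\in\Omega$, and an involution $\sigma_v$ of $\Omega$ for each $v\in V$, such that
\begin{enumerate}[label=(\alph*)]
\item each $G_\omega$ has outdegrees at most $k$ and maximum indegree at least $h$;
\item $G_\omega$ and $G_{\sigma_v(\omega)}$ agree except in the outgoing edges of $v$;
\item if $\sigma_v(\omega)=\omega$, then $v$ has indegree zero in $G_\omega$.
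\end{enumerate}

Let $\calP(V)$ be the set of ordered partitions of $V$. The \emph{view} $S_\pi(u)$ of $u$ in $\pi\in\calP(V)$ is the union of the blocks up to and including that of $u$. Define an involution $\sigma_v$ of $\calP(V)$ as follows. If $v$ shares its block, make it a singleton directly before the rest of that block. If $v$ is a singleton that is not last, merge it with the next block. Otherwise do nothing. This changes the view of no vertex other than $v$. The fixed points of $\sigma_v$ correspond to $\calP(V\setminus\{v\})$, so $|\calP(V)|$ is odd by induction.

If $|V|=k+1$ and each vertex nominates all others in its view, we obtain an odd family of height $k$. These are the graphs used in~\cite{CFHK}. The new step is that doubling the number of vertices gains height without raising the outdegree.

\begin{lemma}\label{lem:double}
If disjoint sets $V_1$ and $V_2$ carry odd families of height $h\geq k\geq2$, then $V=V_1\cup V_2$ carries an odd family of height $h+\lfloor(k+2)/4\rfloor$.
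\end{lemma}

\begin{proof}
Let $m=\lfloor k/2\rfloor$ and $\Omega=\Omega_1\times\Omega_2\times\calP(V)^2$, which has odd size. For $\omega=(\omega_1,\omega_2,\pi,\pi')$, let $H$ be the union of $G_{\omega_1}$ and $G_{\omega_2}$.

Let $X(u)=V\setminus S_\pi(u)$, and call $u$ \emph{late} if $|X(u)|<m$. The set $U$ of late vertices is a union of final blocks of $\pi$, so $X(u)\subseteq U$ for late $u$. We have $|U|\geq m$, because either $U=V$ or $U=X(u)$ for a vertex $u$ that is not late. The sets $X(u)$ are nested, so late vertices have at most $m$ different ones. For such a set $X$ and $j\in\{1,2\}$, let $z_j(X)$ be the smallest vertex $z\in V_j$ that maximizes
\begin{equation}\label{eq:optimistic}
 \delta^-_{V_j\setminus X}(z)+|(X\cap V_j)\setminus\{z\}| ,
\end{equation}
with indegrees taken in $H$. The maximum is at least $h>|X|$, so $z_j(X)$ has positive indegree in $H$.

In $G_\omega$, vertices that are not late keep their edges from $H$. A late vertex $u$ instead nominates $z_1(X(u'))$ and $z_2(X(u'))$ for all late $u'\in S_{\pi'}(u)$, omitting itself. It thus has at most $2m\leq k$ edges.

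Let $u^*$ be a late vertex that is earliest in $\pi'$, and let $X=X(u^*)$. Then $u^*\in S_{\pi'}(u)$ for all $u\in U$, so $z_1(X)$ is nominated by all late vertices other than itself. It also keeps all of its in-neighbors from $H$. By~\eqref{eq:optimistic} and $X\subseteq U$, its indegree is at least $h+|U\cap V_2|$. Likewise $z_2(X)$ has indegree at least $h+|U\cap V_1|$. One of these is at least $h+\lceil m/2\rceil=h+\lfloor(k+2)/4\rfloor$, which gives~(a).

For $v\in V_j$, let $\sigma_v$ act on the first of $\pi'$, $\pi$, and $\omega_j$ that the corresponding involution moves, and do nothing if there is none. This is an involution of $\Omega$. To verify~(b), let $u\neq v$.
\begin{itemize}
\item If $\pi'$ is moved, then $S_{\pi'}(u)$, $\pi$, and $H$ are unchanged.
\item If $\pi$ is moved, then $v$ is alone in the last block of $\pi'$. Hence $v\notin S_{\pi'}(u)$, and $X(u')$ is unchanged for every $u'\in S_{\pi'}(u)$, including $u$ itself.
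\item If $\omega_j$ is moved, then $v$ is alone in the last block of both partitions. Hence $v\in X(u')$ for every $u'\in S_{\pi'}(u)$, and~\eqref{eq:optimistic} does not depend on the edges of $v$.
\end{itemize}
In each case $u$ keeps its nominations. Finally, if $\sigma_v(\omega)=\omega$, then $v$ has indegree zero in $H$. It is then none of the vertices $z_j(X)$, which gives~(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Start from the family on $k+1$ vertices and apply Lemma~\ref{lem:double} $\lfloor\log(n/(k+1))\rfloor$ times. Then add isolated vertices until there are $n$, with the identity as their involution. This gives an odd family in $\calG_n(k)$ whose height $h$ is the claimed bound.

If $\alpha<h$, the mechanism selects a vertex $w(\omega)$ of positive indegree in each $G_\omega$. By~(b) and impartiality, it selects the same vertex at $\sigma_{w(\omega)}(\omega)$. The map $\omega\mapsto\sigma_{w(\omega)}(\omega)$ is therefore an involution, and by~(c) it has no fixed point. This is impossible because $|\Omega|$ is odd.
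\end{proof}

For plurality, the best deterministic guarantee now lies between $3$ and $O(\log^5n)$ for $n\geq10$. For each fixed $k\geq2$ it lies between $\Omega(\log n)$ and $2^{O(\sqrt{\log n})}$. We leave open whether plurality admits a constant guarantee, and whether Theorem~\ref{thm:lb} is tight up to a constant factor.

\appendix

\section{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

For $j\in[L]_0$ we define sets $Q_j=[j]_0^{M_j}\cup\{-\one\}$, with $M_0=1$ and $M_{j+1}=(j+1)M_j$, and take $Q=Q_L$. Define $\iota\colon Q_j\to Q_{j+1}$ by
\[
 \iota(y)_{(m,c)}=y_m+\chi(y_m\geq c)\qquad\text{for }m\in[M_j],\ c\in[j]_0 .
\]
This map is injective and preserves minima. It sends $-\one$ to $-\one$ and $j\one$ to $(j+1)\one$, and it never takes the value $0$. For distinct $y,y'\in Q_j$,
\begin{equation}\label{eq:iota}
 \|\iota(y)-\iota(y')\|\leq\|y-y'\|+1
 \qquad\text{and}\qquad
 \|\iota(y)^+-\iota(y')^+\|\geq\|y^+-(y')^+\|+1 .
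\end{equation}
The first inequality is immediate. For the second, if $y'=-\one$, take a largest coordinate $m$ of $y$ and $c=0$. If neither vector is $-\one$, take a coordinate $m$ in which they differ most and $c=\max\{y_m,y'_m\}$.

Let $Y_j$ be the image of $Q_j$ in $Q_L$. By the properties of $\iota$, the sets $Y_0,\dots,Y_{L-1}$ are nested, are closed under minima, contain $\bot$ and $\top$, and avoid $0$.

On $Q_j^N$, define $\#x$ as before and let $d(x,x')=\sum_u\|x_u^+-(x'_u)^+\|$. The function $\#$ is $1$-Lipschitz with respect to $d$. Let $\kappa_j(a)=\min\{\max\{a,-1\},j\}$. For fixed $T$, we construct maps $\Gamma^j\colon Q_j^N\to Q_j$ that are $1$-Lipschitz with respect to $d$ and satisfy
\begin{gather}
 \kappa_j(T-\#x)\,\one\ \leq\ \Gamma^j(x)\ \leq\ \kappa_j(T-\#x+2j)\,\one,\label{eq:sandwich}\\
 \Gamma^{j+1}(\iota y)=\iota\Gamma^j(y)\quad\text{whenever at most one $y_u$ is the zero vector.}\label{eq:extend}
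\end{gather}
Here $\iota$ acts on each entry of $y\in Q_j^N$.

On $Q_0^N$ we have $\#x=0$, and we let $\Gamma^0$ be the constant $\kappa_0(T)$. Given $\Gamma^j$, let
\[
 F(x)=\min_{y\in Q_j^N}\bigl(\iota\Gamma^j(y)+d(x,\iota y)\,\one\bigr).
\]
This map is integer valued and $1$-Lipschitz. For $y\neq y'$, \eqref{eq:iota} gives
\[
 \|\iota\Gamma^j(y)-\iota\Gamma^j(y')\|\leq d(y,y')+1\leq d(\iota y,\iota y'),
\]
so $F(\iota y)=\iota\Gamma^j(y)$ for all $y$.

We obtain $\Gamma^{j+1}(x)$ from $F(x)$ in two steps. First, clip each coordinate to the range that~\eqref{eq:sandwich} prescribes for $j+1$. Both ends of this range are $1$-Lipschitz in $x$, so the resulting vector $\phi$ is as well. Second, replace $\phi$ by $\phi^+$ unless $\phi=-\one$. The result lies in $Q_{j+1}$ and still satisfies~\eqref{eq:sandwich}. The second step increases no distance, because taking positive parts is $1$-Lipschitz, and for $\phi\neq-\one$ both $\phi$ and $\phi^+$ have distance $1+\max_m\phi_m$ from $-\one$.

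To verify~\eqref{eq:extend}, let $x=\iota y$ with at most one $y_u$ zero, so that $\#y\leq\#x\leq\#y+1$. The map $\iota$ adds $0$ or $1$ to each coordinate, fixes the value $-1$, and sends the value $j$ to $j+1$. By~\eqref{eq:sandwich} for $j$, each coordinate of $\iota\Gamma^j(y)$ therefore lies between
\[
 \kappa_{j+1}(T-\#y)\geq\kappa_{j+1}(T-\#x)
 \quad\text{and}\quad
 \kappa_{j+1}(T-\#y+2j+1)\leq\kappa_{j+1}(T-\#x+2j+2).
\]
Since $\iota\Gamma^j(y)$ also lies in $Q_{j+1}$, neither step changes it.

Let $\Gamma_T=\Gamma^L$. Property~(i) holds by construction, and~(ii) follows from~\eqref{eq:sandwich}. In~(iii), $x$ is the image of some $y\in Q_j^N$. The image of $0\in Q_j$ lies outside $Y_{j-1}$, so at most one $y_u$ is zero. After an application of $\iota$ no entry is zero. Repeated use of~\eqref{eq:extend} now shows that $\Gamma_T(x)$ is the image of $\Gamma^j(y)$, which lies in $Y_j$.\qed

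\section{Proof of Lemma~\ref{lem:stages}}\label{app:stages}

For $i=0$ let all outputs be zero and $D=N$, noting that $n\leq n_0$. Now let $i\geq1$, and write $\Lambda=\Lambda_i$, $T=A_{i-1}+3kb$, and $B=2n_i$.

\emph{Construction.} The network contains a copy of stage $i-1$ in which all constants and interval endpoints are multiplied by $R$. If stage $i-1$ has output $\bar g$ on input $\bar y$, this copy has output $R\bar g$ on input $R\bar y$. For each $v$ there is a node whose value $c_v$ is specified below, and a node with value $y_v+\tau_v$. The wires leaving these nodes are
\begin{align*}
 \tau_v&=\cl{c_v-T}{\Lambda}, & o_v&=\cl{c_v-T-\Lambda}{n},\\
 a_v&=\cl{y_v+\tau_v}{k}, & R\bar y_v&=\cl{y_v+\tau_v-k}{R\Lambda_{i-1}} .
\end{align*}

The wire $R\bar g_v$ enters a node of its own. For $t\in[n]_0$, split $[R(t-1),Rt]$ from left to right into intervals of lengths $k,k,1,1$. Call the corresponding leaving wires $p_{t,v}$, $q_{t,v}$, $u_{t,v}$, and $u'_{t,v}$, and omit the last two for $t=0$. With the abbreviations $u_v=\sum_{t\geq1}u_{t,v}$ and $u'_v=\sum_{t\geq1}u'_{t,v}$, we have
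\begin{equation}\label{eq:copies}
 \lfloor\bar g_v\rfloor=\lfloor u'_v\rfloor\leq u'_v\leq u_v\leq\lceil\bar g_v\rceil .
\end{equation}

Number the pairs $(t,v)$ by $j=1,2,\dots$ in decreasing lexicographic order. With $s_0=0$, and with the last wire $s_j$ omitted, let
\[
 s_j=\cl{s_{j-1}+p_j}{kB},\qquad x_j=\cl{s_{j-1}+p_j-kB}{k},\qquad\pi_j=\cl{q_j-x_j}{k}.
\]
For the $m$-th outgoing edge $e$ of $v$, in the order of their heads, let
\[
 z_e=\Bigl\langle a_v+\sum_t\pi_{t,v}-(m-1)\Bigr\rangle_1 .
\]
This is the extent to which $e$ is deleted. Finally, abbreviate $h_v=\delta^-(v)-\sum_{e\text{ into }v}z_e$, and let
\[
 c_v=h_v-u_v,\qquad g_v=\cl{u'_v+o_v}{n}.
\]
Every wire enters at most one node, and the intervals at each node have disjoint interiors, so this is a network. Fix a solution for input $y$. Let $\bar Y$ and $\bar D$ be the sets that the induction hypothesis associates with $\bar y$.

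\emph{Property (i).} As $c_v\leq n$, we have $o_v=\max\{c_v-T-\Lambda,0\}$. By~\eqref{eq:copies}, $0\leq u'_v+o_v\leq\max\{u'_v,h_v\}\leq\delta^-(v)$. This proves~(i) and shows that $g_v=u'_v+o_v$.

\emph{Property (ii).} A vertex $v\in\bar Y$ has $a_v=k$, so $z_e=1$ for all of its edges. By induction and integrality of indegrees, every vertex $v$ thus satisfies
\[
 h_v\leq\delta^-_{N\setminus\bar Y}(v)\leq\lfloor\bar g_v\rfloor+A_{i-1}+\delta^-_{\bar D}(v).
\]
Hence each vertex of $Z=\{v:\tau_v>0\}$ has more than $3kb$ in-neighbors in $\bar D$. At most $3kn_{i-1}$ edges leave $\bar D$, so $|Z|\leq n_i$.

If $\pi_j>0$, then $q_j>0$ and $x_j<k$. The former implies $p_j=k$, and the latter then implies $s_{j-1}<kB$. Since $s_{j-1}=\min\{kB,\sum_{j'<j}p_{j'}\}$, this happens for at most $B$ indices $j$. Let $D$ consist of $Z$ and the vertices of these pairs, so that $|D|\leq3n_i$. Edges from outside $Y\cup D$ have $z_e=0$. By~\eqref{eq:copies},
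\[
 g_v\geq u'_v+h_v-u_v-T-\Lambda\geq h_v-A_i\geq\delta^-_{N\setminus(Y\cup D)}(v)-A_i .
\]

\emph{Property (iii).} We first show that $a_w+\sum_t\pi_{t,w}\geq k$, and that $w$ satisfies the hypothesis of~(iii) for stage $i-1$ with input $\bar y$.

If $y_w=\Lambda$ or $o_w>0$, then $y_w+\tau_w\geq\Lambda$. Thus $a_w=k$ and $\bar y_w=\Lambda_{i-1}$, and both statements hold.

Otherwise $|Y|<n_i$, $w$ is the leader of $g$, and $o_w=0$. By~\eqref{eq:copies} we have $\lfloor g_w\rfloor=\lfloor\bar g_w\rfloor$ and $\lfloor g_v\rfloor\geq\lfloor\bar g_v\rfloor$ for all $v$, so $w$ is also the leader of $\bar g$. Since $\bar Y\subseteq Y\cup Z$, we have $|\bar Y|<B\leq n_{i-1}$, which gives the second statement. Let $j$ be the index of $(\lfloor\bar g_w\rfloor,w)$, so that $p_j=q_j=k$. An earlier pair $(t,v)$ has $t>\lfloor\bar g_v\rfloor$, so $p_{t,v}>0$ only if $t-1<\bar g_v<t$. By Lemma~\ref{lem:network}, applied to stage $i-1$, at most $|\bar Y|\leq B-1$ entries of $\bar g$ are non-integer. Hence $s_{j-1}\leq k(B-1)$, $x_j=0$, and $\pi_j=k$, which gives the first statement.

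Now let $G'$ be a $w$-variant of $G$. By induction, stage $i-1$ for $G'$ has a solution with input $\bar y$ and output $\bar g$. Use this solution, multiplied by $R$, in the inner copy. Set $z_e=1$ for the edges of $w$ in $G'$, and keep the values of all other wires. The edges of $w$ are fully deleted in both graphs, so no $h_v$ changes. We obtain a solution for $G'$ with output $g$, and by Lemma~\ref{lem:network} the output is unique.\qed

\end{document}
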